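# Slow SAD Networks: Iterated-Logarithm Convergence and Tower-Small Thresholds with Two Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Kranz, Gallon, Dereich and Jentzen showed that the loss along a gradient flow of a smooth definable network converges to its infimum once it comes within some threshold $\varepsilon>0$ of it. We determine how slow this convergence can be. For the GELU, swish and Mish activations and every $k$, we construct a least squares problem with two hidden neurons and $O(k)$ data points whose infimum is zero, but on which every gradient flow has loss at least $1/\log_k t$ for large $t$. Here $\log_k$ is the $k$-fold iterated logarithm. Conversely, for all architectures with the standard analytic activations, we prove a rate $1/\log_K t$ with $K$ linear in the size of the problem. The worst-case number of logarithms is thus determined up to a constant factor. We also show that the threshold can be smaller than the reciprocal of a tower of $k$ exponentials, again with two neurons and $O(k)$ data points.

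## 1 Introduction

The training loss of a smooth neural network often has no minimizer, and the parameters then escape to infinity during training. O-minimal geometry gives a good qualitative picture of this regime. The loss converges to one of finitely many values, and it converges to the infimum if it starts within a threshold $\varepsilon$ of it [KGDJ25]. The parameters converge in direction [DJK26]. These theorems provide neither a rate for the loss nor a value for $\varepsilon$, which raises the following question:

> How long can a well-initialized gradient flow take to approach the optimal loss, and how good must the initialization be?

The familiar examples are mild. For homogeneous classifiers the loss decays like $1/t$ up to logarithmic factors [LL20]. Along the channels to infinity of [MMSGB25], the excess loss is an inverse power of the parameter norm. We show that the worst case is far from these examples, already for very small networks.

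### 1.1 Contributions

All our results concern fully connected networks with the mean squared error. Every weight and bias is trainable.

Our main result is a **lower bound on the rate** (Theorem 3.1 and Corollary 3.2). For every $k$ we give a dataset of size $O(k)$ that two GELU, swish or Mish neurons fit arbitrarily well, although parameters of norm at most $R$ have loss at least $1/\log_k R$. This has three consequences:

- Well-initialized gradient flows converge to zero loss, but no faster than $1/\log_k t$.
- The same obstruction applies to discrete and stochastic optimizers.
- The general bound $O(\sqrt t)$ on the parameter norm is attained up to logarithmic factors.

We prove a **matching upper bound** (Theorem 2.2). With $d$ parameters, $H$ hidden neurons and $n$ data points, $d+2nH+6$ logarithms always suffice. The activation matters: shallow logistic and tanh networks always have a polynomial rate (Proposition 2.3).

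Finally, we show that the **threshold can be tower-small** (Theorem 3.4). This happens on bounded integer inputs, with labels from a fixed finite set.

Both constructions use the plane curve $\psi(p)=\kappa\psi(q)$ on which two neurons cancel. One end of this curve approaches its asymptote at least exponentially fast, and another approaches its asymptote like $1/x$. Six data points force the two deviations to be comparable, and thereby compute an exponential.

Section 2 contains the upper bounds and Section 3 the lower bounds. The proofs are in the Appendix.

### 1.2 Related work

Missing minimizers and diverging weights are studied in [PRV21, LMQ22, GJL22, KGDJ25, MMSGB25]. To our knowledge, no earlier example has a training loss that tends to its infimum at an iterated-logarithm rate.

The closest constructions come from complexity theory. Training encodes the existential theory of the reals [AKM21], even for fully connected ReLU networks with two outputs [BHJMW23]. With sigmoids it encodes exponential equations [HHKV23]. These reductions concern exact feasibility, and the number of hidden neurons grows with the instance. The one in [HHKV23] also allows frozen weights and identity activations. Our lower bound has to control all approximate fits, with two neurons. The idea of forcing fast growth by repeating an incidence configuration goes back at least to [GPS90], where the repeated step is squaring.

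Functions definable from Pfaffian functions are bounded by some iterated exponential [LMS03], and Łojasiewicz inequalities with iterated exponentials are surveyed in [GV04]. Our explicit upper bound combines the desingularization technique of [Wil96] with a growth argument from the theory of Hardy fields [Ros83]. The use of uniform finiteness to detect analytic identities on finite data is taken from [KGDJ25].

### 1.3 Limitations and outlook

Our datasets are worst-case examples built from exact incidences. They limit the general convergence theorem [KGDJ25, Theorem 2.8]. They do not determine the rate under the additional assumptions of large width and generic data in [KGDJ25, Corollary 3.6].

Theorem 3.1 uses two outputs. We prove no lower bound for softplus networks or for deep logistic and tanh networks. The upper bounds are asymptotic in time, and we give no general lower bound on the threshold.

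## 2 A universal rate for definable gradient flows

We write $\exp_k$ and $\log_k$ for the $k$-fold iterates of $\exp$ and $\log$. We consider the six sublinear analytic definable (SAD) activations listed in [KGDJ25]. These are the logistic function, tanh, softplus, and
$$\text{GELU: } x\Phi(x),\qquad \text{swish: } \frac{x}{1+e^{-\beta x}}\quad(\beta>0),\qquad \text{Mish: } x\tanh\log(1+e^x),$$
where $\Phi$ is the standard normal distribution function. Unless stated otherwise, *definable* refers to the o-minimal structure generated by the Pfaffian functions [Wil99].

An architecture $(d_0,\dots,d_l,\psi)$ denotes the fully connected network $\mathcal N_\theta$ with these layer widths, activation $\psi$, and an affine output layer. A dataset consists of pairs $(x_i,y_i)$ with distinct inputs, and its loss is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\|\mathcal N_\theta(x_i)-y_i\|^2 .$$
A *gradient flow* is a solution of $\Theta'=-\nabla\mathcal L(\Theta)$ on $[0,\infty)$. We write $\mathcal L_\infty=\lim_{t\to\infty}\mathcal L(\Theta(t))$. The chain rule and the Cauchy–Schwarz inequality give
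$$\int_0^\infty\|\nabla\mathcal L(\Theta(t))\|^2\,dt\le\mathcal L(\Theta(0)),\qquad \|\Theta(t)\|\le\|\Theta(0)\|+\sqrt{t\,\mathcal L(\Theta(0))}.\tag{1}$$
A *generalized critical value* is a finite limit of $\mathcal L(\theta_j)$ along a sequence with $(1+\|\theta_j\|)\|\nabla\mathcal L(\theta_j)\|\to0$.

**Theorem 2.1** ([DA00] and [KGDJ25, Theorem 2.8]). *The loss has finitely many generalized critical values. Every gradient flow either converges to a critical point or tends to infinity, and $\mathcal L_\infty$ is a generalized critical value. In particular, there is a threshold $\varepsilon>0$ such that $\mathcal L(\Theta(0))<\inf\mathcal L+\varepsilon$ implies $\mathcal L_\infty=\inf\mathcal L$.*

We add a rate to this statement.

**Theorem 2.2 (Universal rate).** *Consider any architecture with one of the six activations, $d$ parameters and $H$ hidden neurons, and any dataset with $n$ points. Put $K=d+2nH+6$. Then every gradient flow satisfies*
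$$\mathcal L(\Theta(t))-\mathcal L_\infty\le\frac1{\log_K t}\qquad\text{for all large }t.$$

**Proposition 2.3 (Shallow sigmoidal networks).** *For a logistic or tanh network with one hidden layer, every gradient flow satisfies $\mathcal L(\Theta(t))-\mathcal L_\infty=O(t^{-c})$ for some $c>0$.*

Both statements are proved in Appendix A.

## 3 Slow convergence and small thresholds with two neurons

In this section $\psi$ is GELU, swish or Mish. Our main result shows that the number of logarithms in Theorem 2.2 has the right order.

**Theorem 3.1 (Iterated-logarithm lower bound).** *There is a finite set $\Sigma\subset\mathbb R$ with the following property. For every $k\ge1$ there is a dataset of $30k+O(1)$ points, with all input and label coordinates in $\Sigma$, on which the loss of the architecture $(3k+11,2,2,\psi)$ satisfies*

1. $\inf\mathcal L=0$;
2. $\displaystyle\min_{\|\theta\|\le R}\mathcal L(\theta)\ge\frac1{\log_kR}$ *for all large $R$.*

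**Corollary 3.2 (Slow gradient flows).** *For these problems the following hold, with $C$ depending only on $\psi$.*

1. *Every gradient flow satisfies $\mathcal L(\Theta(t))\ge1/\log_kt$ for all large $t$.*
2. *There is $\varepsilon>0$ such that every flow starting in the nonempty open set $\{\mathcal L<\varepsilon\}$ tends to infinity and satisfies*
$$\frac1{\log_kt}\le\mathcal L(\Theta(t))\le\frac1{\log_{Ck}t}\qquad\text{for all large }t.$$
3. *If $k\ge2$, the flows in part 2 satisfy $\|\Theta(t)\|\ge\sqrt t/(\log t)^2$ outside a set of times of density zero.*

Both statements are proved in Appendix C.

**Remark 3.3.** Theorem 3.1 does not refer to an algorithm. For one hidden layer, the gradient of each summand of $\mathcal L$ is $O((1+\|\theta\|)^3)$. The iterates of gradient descent or SGD with bounded step sizes therefore eventually have norm at most $\exp_3(t)$. For $k>3$ their loss is then at least $1/\log_{k-3}t$.

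The labels are the values of a polynomial target whose degree is bounded independently of $k$. Indeed, each input $x$ in the construction has at most four nonzero coordinates. For each of them, take the Lagrange polynomial on $\Sigma$ that detects its value, and multiply these polynomials. Ordered by support size, the products form a triangular interpolation basis of degree at most $4|\Sigma|$.

The same mechanism limits the size of the threshold. Put $\kappa=e^\beta$, with $\beta=1$ for GELU and Mish.

**Theorem 3.4 (Tower-small thresholds).** *There is a constant $C$ such that for every large $k$ there is a dataset of $6k+O(1)$ points with the following properties.*

1. *The inputs have integer coordinates in $[-C,C]$. Each label equals $\psi(i)-\kappa\psi(j)$ for integers $i,j\in[-C,C]$.*
2. *The loss of the architecture $(3k+2,2,1,\psi)$ has infimum zero.*
3. *There is a nonempty open set of parameters with loss below $1/\exp_k(1)$ from which the gradient flow converges to a critical point of positive loss.*

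*In particular, every threshold in Theorem 2.1 satisfies $\varepsilon<1/\exp_k(1)$.*

The proof is in Appendix D.

## 4 Conclusion

For least squares training with the standard analytic activations, the worst-case rate of gradient flow is an iterated logarithm, and the number of iterations is of order $d+nH$. Two GELU, swish or Mish neurons attain this order, and two such neurons can also make the initialization threshold tower-small. Useful quantitative versions of the o-minimal convergence theorem therefore need further assumptions on the data, the architecture or the activation.

# Appendix

We use three standard facts from [Dri98].

- Germs at $+\infty$ of definable functions form a field closed under differentiation. Each germ is eventually monotone, so it has a limit in $[-\infty,\infty]$. In particular, the quotient of derivatives in l'Hôpital's rule always has a limit.
- A definable family of nonempty sets admits a definable selection.
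- The finite members of a definable family of sets have bounded cardinality.

The letters $c,C$ denote positive constants that may change from line to line.

## A Proof of Theorem 2.2 and Proposition 2.3

### Idea of proof

We bound the excess loss by its maximum over a compact set of almost critical points. As a function of the size of that set, this maximum satisfies an algebraic differential equation of controlled order. The order limits how slowly it can tend to zero.

**Lemma A.1.** *Let $\mathcal R$ be an $\mathbb R$-algebra of definable analytic functions of $(s,\theta)\in\mathbb R\times\mathbb R^d$. Assume that it contains the coordinates, is closed under partial derivatives, and has $N$ generators. Let $\mathcal E,g_1,\dots,g_l\in\mathcal R$, and suppose that*
$$\mu(s)=\max\{\mathcal E(s,\theta): g_1(s,\theta)\ge0,\dots,g_l(s,\theta)\ge0\}$$
*exists for all large $s$. Then the field of germs $\mathbb R(s,\mu,\mu',\mu'',\dots)$ has transcendence degree at most $N$ over $\mathbb R$.*

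*Proof.* Choose a definable curve $\gamma(s)=(s,\theta(s))$ of maximizers. Let $I\subset\mathcal R$ be the ideal of functions that eventually vanish along $\gamma$. It is prime, and it is finitely generated because $\mathcal R$ is Noetherian. The fraction field $\mathbb K$ of $\mathcal R/I$ is a field of germs of transcendence degree at most $N$, and it contains $s$. We show that it contains every $\mu^{(j)}$.

Choose $f_1,\dots,f_r\in I$ whose differentials along $\gamma$ form a basis of the $\mathbb K$-span of the differentials of elements of $I$. These differentials annihilate $\gamma'=(1,\theta')$, so $ds$ is not in their span. Hence some $r\times r$ minor $\Delta$ of $(\partial f_i/\partial\theta_j)$ is not in $I$. If $r=0$, put $\Delta=1$.

The set $M=\{f_1=\dots=f_r=0,\ \Delta\ne0\}$ is an analytic manifold. Local coordinates on it are $s$ and the $d-r$ variables not used in $\Delta$. By Cramer's rule, the corresponding coordinate vector fields $V_0,\dots,V_{d-r}$ have coefficients in $\mathcal R[1/\Delta]$ and annihilate all $f_i$. Here $V_0$ corresponds to $s$.

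By the choice of the $f_i$, each $V_i$ preserves the ideal $J=I\,\mathcal R[1/\Delta]$. For all large $s$, every element of $J$ vanishes at $\gamma(s)$, since finitely many generators do. Thus all derivatives along $M$ of an element of $J$ vanish at $\gamma(s)$. By analyticity, that element vanishes on $M$ near $\gamma(s)$.

Each constraint $g_i$ either lies in $I$ or is eventually positive along $\gamma$. So all points of $M$ near $\gamma(s)$ are feasible. Maximality gives $V_i\mathcal E\in J$ for $i\ge1$. Therefore $\mathcal E|_M$ depends only on $s$ near $\gamma(s)$, and it equals $\mu$ there. It follows that $\mu^{(j)}=(V_0^j\mathcal E)\circ\gamma\in\mathbb K$. ∎

**Lemma A.2.** *Let $f(s)\to\infty$ be definable, and suppose that $\mathbb R(s,f,f',\dots)$ has transcendence degree at most $N$. Then $f(s)\ge\log_{N+1}s$ for large $s$.*

*Proof.* Let $h$ be the compositional inverse of $f$. We have $h\circ f=s$ and $h^{(j+1)}\circ f=(h^{(j)}\circ f)'/f'$. So $\mathbb R(h,h',\dots)$ also has transcendence degree at most $N$.

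Put $h_0=h$, and put $h_{i+1}=h_i'/h_i$ as long as $h_i\to\infty$. The germ $1/\log h_i$ tends to zero, hence so does its derivative. This gives $0<h_{i+1}\le(\log h_i)^2$. The $h_i$ that tend to infinity are therefore algebraically independent, because in any nonzero polynomial in them the lexicographically largest monomial dominates. Consequently $h_i$ is bounded for some $1\le i\le N$.

Integration gives $h_{i-1}(y)\le\exp(y^2)$ for large $y$. For $j\ge1$ we have $\int_1^y\exp_j(x^2)\,dx=o(\exp_j(y^2))$. Repeated integration thus gives $h(y)\le\exp_i(y^2)\le\exp_{N+1}(y)$, which is the claim. ∎

*Proof of Theorem 2.2.* For each activation there are two definable analytic functions $\chi_1,\chi_2$ such that $\mathbb R[x,\chi_1,\chi_2]$ contains $\psi$ and is closed under differentiation:

- For logistic, tanh and swish, one suitably scaled logistic function suffices.
- For GELU, take $\Phi$ and $\Phi'$.
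- For softplus, take the logistic function and $\psi$.
- For Mish, take the logistic function and $\tanh\log(1+e^x)$.

Let $\mathcal R$ be generated by the coordinates of $\theta$, by $s,\exp s,\exp_2s$, and by $\chi_1,\chi_2$ applied to every hidden preactivation at every data point. By induction over the layers, $\mathcal R$ contains $\mathcal L$ and is closed under partial derivatives. It has $N=d+2nH+3$ generators.

Put $\mathcal E=\mathcal L-\mathcal L_\infty$. Choose $\varepsilon>0$ such that $(\mathcal L_\infty,\mathcal L_\infty+\varepsilon]$ contains no generalized critical value. Define the compact sets
$$S_s=\{\theta:\ \|\theta\|^2\le(\exp_2s)^2,\ \ 0\le\mathcal E(\theta)\le\varepsilon,\ \ s(1+\|\theta\|^2)\|\nabla\mathcal L(\theta)\|^2\le1\}.$$

Fix $t_0\ge1$ with $\mathcal E(\Theta(t_0))\le\varepsilon$, and put $t=\exp_2s$. For large $s$ the flow visits $S_s$ during $[t_0,t]$. Otherwise (1) would give $\|\nabla\mathcal L(\Theta(\tau))\|^2\ge c/(s\tau)$ on this interval. The integral of the right side is $c(e^s-\log t_0)/s$, which contradicts (1) for large $s$.

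Since the loss is nonincreasing, $\mathcal E(\Theta(t))\le\mu(s):=\max_{S_s}\mathcal E$. The limit of $\mathcal L_\infty+\mu(s)$ is a generalized critical value, so $\mu(s)\to0$. If $\mu$ is eventually zero, we are done. Otherwise Lemmas A.1 and A.2, with $f=1/\mu$, give
$$\mu(s)\le\frac1{\log_{N+1}s}=\frac1{\log_{N+3}t}.\qquad∎$$

*Proof of Proposition 2.3.* Write $\theta=(a,w)$, where $a$ collects the parameters of the output layer. In the variables $a$ and $e^{w_i}$, both $\mathcal E=\mathcal L-\mathcal L_\infty$ and $\nabla_\theta\mathcal L$ are definable in the real field with all power functions. This structure is o-minimal, and each of its nonzero germs is asymptotic to a multiple of a power [Mil94]. Each such germ therefore has logarithmic derivative $O(1/s)$.

We claim that for some $c>0$ we have $(1+\|a\|)\|\nabla\mathcal L\|\ge c\,\mathcal E$ wherever $0<\mathcal E<c$. Otherwise there is a curve, definable in these variables, with $0<\mathcal E<1/s$ and $(1+\|a\|)\|\nabla\mathcal L\|<\mathcal E/s$. Along it, $\|\theta'\|\le C(1+\|a\|)/s$. Hence $|(\log\mathcal E)'|\le C/s^2$, which contradicts $\mathcal E\to0$.

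We may assume that $\mathcal E>0$ along the flow. For large times the claim gives
$$\frac{d}{dt}\log(1+\|\Theta\|)\le\frac{\|\nabla\mathcal L\|^2}{c\,\mathcal E}=-\frac1c\,\frac{d}{dt}\log\mathcal E .$$
So $1+\|\Theta\|\le C\mathcal E^{-1/c}$. Using the claim again, $-\mathcal E'\ge c'\mathcal E^{2+2/c}$. Integration yields $\mathcal E=O(t^{-c/(c+2)})$. ∎

## B Computing an exponential with six points

From now on $\psi$ is GELU, swish or Mish. Put
$$F(p,q)=\psi(p)-\kappa\psi(q),\qquad\Gamma=\{F=0\}.$$
For $x>0$, put $\varphi(x)=-\psi(-x)$ and $\Lambda=-\log\varphi$. Let $c_0=0$ for GELU and $c_0=1$ otherwise.

**Lemma B.1.**

1. *The functions $\psi'$, $\psi''$ and $\psi(x)-\max(x,0)$ are bounded. Both $\psi(x)$ and $x\psi'(x)$ tend to $0$ as $x\to-\infty$. The only zero of $\psi$ is $0$, and $\psi'(0)>0$.*
2. *The derivative $\psi'$ has exactly one zero $\xi$. It satisfies $\xi<0$ and $\psi''(\xi)>0$.*
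3. *We have $\Lambda(x)\sim x^2/2$ for GELU and $\Lambda(x)\sim\beta x$ otherwise. For large $x$ we have $\Lambda'(x)\ge c$. Hence $|\varphi'(x)|\ge c\varphi(x)$, and $\varphi(x+y)\le e^{-cy}\varphi(x)$ for $y\ge0$.*
4. *For large $x$, let $g(x)>x$ solve $\varphi(x)=\kappa\varphi(g(x))$. Then $g(x)=x+c_0+r(x)$, where $r(x)\sim1/(\beta x)$ and $r'(x)\sim-1/(\beta x^2)$.*
5. *The functions $1,\psi,\psi',x\psi'$ are linearly independent.*

*Proof.* Part 1 follows from the formulas.

Write $\psi(x)=xs(x)$. Then $s'/s$ is positive and nonincreasing. For GELU and swish this is log-concavity of the normal and logistic distribution functions. For Mish, $s'/s=4/((w+1)(w+1/w))$ with $w=1+e^x$. Thus $\Lambda'(x)=(s'/s)(-x)-1/x$ has positive derivative and changes sign once. We also have $\psi'(-x)=-\Lambda'(x)\varphi(x)$, and $\psi'>0$ on $[0,\infty)$. This proves part 2 and the bound on $\Lambda'$.

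For GELU, $\Lambda(x)=x^2/2+\log\sqrt{2\pi}+O(x^{-2})$. Otherwise $\Lambda(x)=\beta x-\log x+O(e^{-\beta x})$. This completes part 3. Inserting these expansions into $\Lambda(g(x))=\Lambda(x)+\beta$ gives the asymptotics of $r$. Those of $r'$ follow from definability and l'Hôpital's rule.

For part 5, take a linear relation. Letting $x\to-\infty$ removes the coefficient of $1$, and setting $x=\xi$ removes that of $\psi$. The remaining two coefficients then vanish. ∎

The *depth* of $P=-(X,Y)$ is $D(P)=\min(X,Y)$. Put $\omega=(0,c_0)$. A *link* from $P$ to $P^+$ is a pair of vectors $Q,u\in\mathbb R^2$. It has the following six *points*, each with a prescribed *type* in $[-\infty,\infty)^2$.

| point | $Q$ | $P-Q$ | $u$ | $2Q+u$ | $P^+$ | $2P^++\omega-u$ |
|---|---|---|---|---|---|---|
| type | $(0,-\infty)$ | $(-\infty,0)$ | $(0,0)$ | $(0,-\infty)$ | $(-\infty,-\infty)$ | $(-\infty,-\infty)$ |

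The link is *exact* if all six points lie on $\Gamma$. Suppose that $P^+=-(x,g(x))$ with $x$ large, and that $\|u\|\le1$. Then the last point lies on $\Gamma$ if and only if $2g(x)-c_0+u_2=g(2x+u_1)$, that is,
$$u_1-u_2=2r(x)-r(2x+u_1).\tag{2}$$
The right side equals $(3/(2\beta)+o(1))/x$, uniformly in $u$.

**Lemma B.2 (Exact links).** *Let $P=-(X,Y)$ with $X$ large and $Y\ge X$. There is an exact link from $P$ to a point $P^+=-(X^+,g(X^+))$ with $X^+\ge e^{cX}$. As $X\to\infty$, its six points converge to their types.*

*Proof.* Write $Q=(a,-Y-b)$. As $X\to\infty$, the map $(a,b)\mapsto(F(Q),F(P-Q))$ converges in $C^1([-1,1]^2)$ to $(\psi(a),-\kappa\psi(b))$. The limit has a nondegenerate zero at the origin, so the map has a zero $(a,b)=o(1)$. Likewise $u\mapsto(F(u),F(2Q+u))$ converges to $(F(u),\psi(u_1))$, and so has a zero $u=o(1)$.

With $Z=Y+b$, we have
$$\psi(a)=-\kappa\varphi(Z),\qquad\psi(2a+u_1)=-\kappa\varphi(2Z-u_2)=o(\varphi(Z)),\qquad\psi(u_1)=\kappa\psi(u_2).$$
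Hence $u_1\sim2\kappa\varphi(Z)/\psi'(0)$ and $u_2\sim u_1/\kappa$. Since $\kappa>1$, the difference $u_1-u_2$ is positive and of order $\varphi(Z)$. By the intermediate value theorem, (2) has a solution $X^+$ of order $1/\varphi(Z)$. Lemma B.1(3) gives $X^+\ge e^{cX}$. ∎

**Lemma B.3 (Approximate links).** *Fix $C_0>0$. Consider a link from $P$ to $P^+$, and write $D=D(P)$ and $D^+=D(P^+)$. Suppose that $D$ is large enough, that the six points are close enough to their types, and that $|F|\le C_0\,\varphi(3D^+)$ at each of them. Then $D^+\ge e^{cD}\ge D$, where $c>0$ depends only on $\psi$ and $C_0$.*

*Proof.* Put $\eta=\varphi(3D^+)$. The second coordinate of $P-Q$ is near $0$, so the second coordinates of $Q$ and $2Q+u$ are at most $1-D$. Their first coordinates are near $0$, where $\psi$ is bi-Lipschitz. The bound on $F$ therefore shows that both first coordinates are $O(\varphi(D-1)+\eta)$. Together with $|F(u)|\le C_0\eta$, this gives
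$$\|u\|\le C(\varphi(D-1)+\eta).\tag{3}$$

Let $-(X,Y)$ be either of the last two points. Its depth is at most $2D^++1$, so
$$\frac{|\varphi(X)-\kappa\varphi(Y)|}{\max(\varphi(X),\kappa\varphi(Y))}\le\frac{C_0\,\eta}{\varphi(2D^++1)}=O(e^{-cD^+}).$$
Taking logarithms and using $\Lambda'\ge c$, we obtain $Y=g(X)+O(e^{-cD^+})$.

Thus (2) holds up to an error $O(e^{-cD^+})$, with $x=-P^+_1=D^++O(1)$. In particular, $\|u\|\ge c/D^+$. Since $\eta=o(1/D^+)$, inequality (3) gives $1/D^+\le C\varphi(D-1)$. Lemma B.1(3) finishes the proof. ∎

We record two more facts. First, induction shows that
$$X_{j+1}\ge e^{cX_j}\text{ for all }j,\quad X_0\ge t^2,\quad t\ge2/c\qquad\Longrightarrow\qquad X_j\ge(\exp_jt)^2.\tag{4}$$
Second, let $P=-(X,g(X))$ with $X$ large. Then $40g(X)+2>g(40X)$, and therefore
$$-\varphi(40X)<F\big(40P-(0,2)\big)<0.\tag{5}$$

## C Proof of Theorem 3.1 and Corollary 3.2

### Idea of proof

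A fixed part of the dataset forces the two outputs to be essentially $\psi(p)$ and $\lambda F(p,q)$, with $|\lambda|$ large. A zero label in the second output then imposes $F=O(1/|\lambda|)$. We use such labels to describe a chain of links. One nonzero label beyond the end of the chain forces $|\lambda|$ to be so large that Lemma B.3 applies to every link.

### The dataset

Put $l=k+2$. The input space is the direct sum of a plane $\mathbb R^2$, called the *frame*, and a space with basis
$$\mathbf v_1,\ \mathbf v_2,\ \mathbf P_0,\qquad\mathbf Q_j,\ \mathbf u_j,\ \mathbf P_j\quad(1\le j\le l).$$
Its dimension is $3k+11$. A network has preactivations $z(x)=(z_1(x),z_2(x))=Wx+b$ and outputs $(N_1,N_2)$. Plain letters denote the columns of $W$, so that for instance $P_j=W\mathbf P_j\in\mathbb R^2$.

The *base points* are:

- the points of a finite set $A\subset\Gamma$ in the frame, chosen in Lemma C.1, each being its own type;
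- the point $\mathbf P_0$, of type $(-\infty,-\infty)$;
- for each $j$, the six points of the formal link $(\mathbf Q_j,\mathbf u_j)$ from $\mathbf P_{j-1}$ to $\mathbf P_j$, with the types in the table and with $\omega$ taken in the frame.

Set $\psi(-\infty)=\psi'(-\infty)=0$. A base point $x$ of type $\zeta=(p,q)$ contributes the five data points
$$x\mapsto(\psi(p),0),\qquad x\pm\mathbf v_i\mapsto(\psi(p),\pm\partial_iF(\zeta))\quad(i=1,2).$$
Those coming from $A$ are the *frame data*. Finally we add the *terminal point*
$$40\,\mathbf P_l-(0,2)\mapsto(0,-1).$$
There are $30k+O(1)$ data points, and their coordinates lie in a finite set independent of $k$.

### Rigidity of the frame

**Lemma C.1.** *The set $A$ can be chosen so that the following holds. Consider a network with error at most $\delta$ at each frame data point. After possibly exchanging the two neurons, and uniformly as $\delta\to0$:*

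**(a)** *For $i=1,2$ there is an identity $\psi(z_i)=\alpha_0+\alpha_1N_1+\alpha_2N_2$ on the whole input space. The coefficients are $(0,1,0)+o(1)$ for $i=1$ and $(0,1/\kappa,0)+o(1)$ for $i=2$.*

**(b)** *We have $N_2=\lambda\,(\psi(z_1)-\kappa'\psi(z_2)+\gamma)$ with $|\lambda|\to\infty$, $\lambda v_1\to(1,0)$ and $\lambda v_2\to(0,1)$.*

**(c)** *The restriction $T$ of $z$ to the frame satisfies $\|T-\mathrm{id}\|+|\kappa'-\kappa|+|\gamma|=O(\delta/|\lambda|)$.*

*These estimates do not depend on $k$.*

*Proof.* For $h\in(\psi(\xi),0)$, let $p_-<\xi<p_+$ solve $\psi(p)=h$, and let $q_-<\xi<q_+$ solve $\kappa\psi(q)=h$. The four points $(p_\pm,q_\pm)$ lie on $\Gamma$ and are the corners of a rectangle. These rectangles are strictly nested. As $h\uparrow0$, we have $p_+,q_+\to0$ and $p_-,q_-\to-\infty$.

**Step 1: choice of $A$.** We take the corners of finitely many rectangles, at least three, subject to three requirements.

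First, $A$ contains a point where $|\partial_1F|>|\partial_2F|$ and a point where $|\partial_2F|>|\partial_1F|$. One rectangle with $h$ near $0$ achieves this. The gradients of $F$ at these two points are linearly independent.

Second, consider the functions $G(x)-\alpha\psi(x)-\alpha'$, where $G(x)$ is one of
$$\psi(wx+b),\qquad(wx+b)^2,\qquad(wx+b)\psi'(x).\tag{6}$$
They form a definable family of analytic functions. The members that do not vanish identically thus have a bounded number of zeros. We take more rectangles than this bound.

Third, the map
$$(T,\kappa',\gamma)\longmapsto\big(\psi(T_1(a))-\kappa'\psi(T_2(a))+\gamma\big)_{a\in A}\tag{7}$$
has injective differential at $(\mathrm{id},\kappa,0)$, where $T$ ranges over affine maps of the plane. By finite dimensionality, it suffices to check this for the corners of all rectangles together. A kernel element gives a relation
$$\psi'(p)\,\ell(p,q)+\psi'(q)\,\tilde\ell(p,q)+\alpha\psi(q)+\alpha'=0$$
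at all corners, with $\ell$ and $\tilde\ell$ affine. Let $h\uparrow0$.

- The corner $(p_+,q_-)$ shows that $\ell$ does not depend on $q$ and that $\psi'(0)\ell(0,0)=-\alpha'$.
- The corner $(p_-,q_+)$ gives the symmetric statement for $\tilde\ell$.
- The corner $(p_-,q_-)$ then gives $\alpha'=0$.

So $\ell$ is a multiple of $p$, and $\tilde\ell$ is a multiple of $q$. Now $p\psi'(p)$ has opposite signs at $p_-$ and $p_+$. Comparing two corners with the same $q$ gives $\ell=0$. Symmetrically $\tilde\ell=0$, and then $\alpha=0$.

In the remaining steps we consider a sequence of networks with $\delta\to0$ and pass to subsequences freely. Only their restrictions to the span of the frame and $\mathbf v_1,\mathbf v_2$ enter the estimates. Let $y_1,y_2$ be the two label functions on the frame data.

**Step 2: each neuron reproduces $y_1$ up to scale.** The functions $1,y_1,y_2$ are linearly independent. Hence so are $1,N_1,N_2$ on the frame data for small $\delta$, and the output weight matrix is invertible. Each preactivation $\tilde z\in\{z_1,z_2\}$ therefore satisfies an identity
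$$\psi(\tilde z)=\alpha_0+\alpha_1N_1+\alpha_2N_2,\qquad\rho:=\|(\alpha_1,\alpha_2)\|>0.$$
We may assume that $(\psi(\tilde z)-\alpha_0)/\rho\to\bar\alpha_1y_1+\bar\alpha_2y_2$ on the frame data, with $\|\bar\alpha\|=1$.

Suppose that the slope of $\tilde z$ along $\mathbf v_1$ is at most its slope along $\mathbf v_2$ in absolute value. The maximum of $\psi$ on an interval is attained at an endpoint, so
$$\max_\pm\psi(\tilde z(a\pm\mathbf v_1))\le\max_\pm\psi(\tilde z(a\pm\mathbf v_2))\qquad(a\in A).$$
In the limit, $|\bar\alpha_2\,\partial_1F(a)|\le|\bar\alpha_2\,\partial_2F(a)|$ for all $a\in A$. The first requirement forces $\bar\alpha_2=0$. The other order of the slopes is handled in the same way.

Thus $(\psi(\tilde z)-\alpha_0)/\rho\to\pm y_1$. As $y_1$ is nonconstant on $A$, every limit on $A$ of affine rescalings of $\psi(\tilde z)$ has the form $\alpha y_1+\alpha'$. In particular, *every such limit is constant on the corners of each rectangle*.

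**Step 3: on the frame, $\tilde z$ converges to $p$ or to $q$.** Fix three of the nested rectangles. For small $\delta$, the function $\tilde z$ takes the value $\xi$ on the middle one. Otherwise $\psi$ would be monotone on the range of $\tilde z$ there. The values of $\psi(\tilde z)$ at the inner corners would then lie between its extreme values at the middle corners, contrary to Step 2.

So on the frame $\tilde z=\xi+w\ell$, where $w>0$ and $\ell$ is affine, with unit gradient and a zero on the middle rectangle. We may assume that $\ell\to\bar\ell$ and $w\to\bar w\in[0,\infty]$. By Lemma B.1, affine rescalings of $\psi(\tilde z)$ converge to
$$\bar\ell^{\,2}\quad(\bar w=0),\qquad\psi(\xi+\bar w\bar\ell)\quad(0<\bar w<\infty),\qquad\max(\bar\ell,0)\quad(\bar w=\infty).$$

The third limit is not constant on the outer corners, because $\bar\ell$ takes both signs there. This case is excluded.

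The other two limits are at most two-to-one functions of $\bar\ell$. Hence $\bar\ell$ takes at most two values on the corners of a rectangle, so it depends on only one of $p$ and $q$. On $A$ we have $y_1=\psi(p)=\kappa\psi(q)$. The second requirement therefore yields an identity $G(x)=\alpha\psi(x)+\alpha'$ on $\mathbb R$, where $G$ is nonconstant and of the first or second form in (6).

The quadratic form is impossible, since $\psi$ is bounded at $-\infty$. So $\psi(w'x+b')=\alpha\psi(x)+\alpha'$ with $w'\ne0$. The behavior at $-\infty$ gives $w'>0$ and $\alpha'=0$. Comparing zeros gives $b'=0$, and comparing critical points gives $w'=1$.

Thus $\tilde z\to p$ or $\tilde z\to q$ on the frame. By Step 2, $(\alpha_0,\alpha_1,\alpha_2)$ tends to $(0,1,0)$ or to $(0,1/\kappa,0)$, respectively.

In particular, the three values $\psi(\tilde z(a))$ and $\psi(\tilde z(a\pm\mathbf v_i))$ have a common limit. The function $\psi$ tends to infinity at $+\infty$ and is at most two-to-one. Hence the slope of $\tilde z$ along $\mathbf v_i$ tends to zero. So $v_1,v_2\to0$.

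**Step 4: the two neurons have different limits.** Suppose that both converge to $p$; the case of $q$ is symmetric. Regard $z_1,z_2$ as affine functions on the span of the frame and $\mathbf v_1,\mathbf v_2$. They are distinct by the linear independence in Step 2. Along a subsequence,
$$\frac{\psi(z_2)-\psi(z_1)}{\|z_2-z_1\|}\longrightarrow\psi'(p)\,\ell$$
for a nonzero affine function $\ell$. The left side lies in the span of $1,N_1,N_2$. Hence $\psi'(p)\ell=\alpha'+\alpha y_1+\alpha''y_2$ on the frame data.

Let $\ell_i$ be the slope of $\ell$ along $\mathbf v_i$. On $A$ we obtain
$$\ell_1\psi'(p)=\alpha''\psi'(p),\qquad\ell_2\psi'(p)=-\alpha''\kappa\psi'(q).$$
Take two corners with the same $p$. There $\psi'(p)\ne0$, and $\psi'(q)$ has opposite signs. So $\alpha''=\ell_1=\ell_2=0$, and the same two corners show that $\ell$ does not depend on $q$.

The second requirement now gives $\ell(p)\psi'(p)=\alpha\psi(p)+\alpha'$ on all of $\mathbb R$. This contradicts Lemma B.1(5). After exchanging the neurons if necessary, we have $T\to\mathrm{id}$, and (a) holds.

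**Step 5: the second output.** We have $N_2(a+\mathbf v_i)-N_2(a)\to\partial_iF(a)$, while $v_i\to0$. So the coefficient vector of $N_2$ in terms of $\psi(z_1),\psi(z_2),1$ tends to infinity. Any limit of its normalization gives a combination of $\psi(p),\psi(q),1$ that vanishes on $A$. Such a combination is a multiple of $F$. Hence $N_2$ has the form in (b), with $|\lambda|\to\infty$, $\kappa'\to\kappa$ and $\gamma\to0$.

By the mean value theorem, $(\nabla F(a)+o(1))\cdot\lambda v_i\to\partial_iF(a)$. Two points of $A$ with independent gradients give the rest of (b).

Finally, the map (7) vanishes at $(\mathrm{id},\kappa,0)$ and has injective differential there. Its value at $(T,\kappa',\gamma)$ is $(N_2(a)/\lambda)_{a\in A}=O(\delta/|\lambda|)$. This proves (c). ∎

### Completion of the proofs

*Proof of Theorem 3.1.* **Part 1.** Take $b=0$, and let $W$ be the identity on the frame. Put $P_0=-(X_0,g(X_0))$, and choose the columns $Q_j,u_j,P_j$ successively by Lemma B.2. Set
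$$\lambda=-\frac1{F(40P_l-(0,2))},\qquad v_1=(1/\lambda,0),\qquad v_2=(0,1/\lambda),\qquad(N_1,N_2)=(\psi(z_1),\lambda F(z)).$$

Let $X_0\to\infty$. Then $\lambda\to\infty$ by (5), and $z(x)$ converges to the type of $x$ for every base point $x$. At base points we have $N_2(x)=0$ and $N_2(x\pm\mathbf v_i)=\pm\partial_iF(z(x))+O(1/\lambda)$. At the terminal point, $N_2=-1$ and $N_1\to0$. So all errors tend to zero.

**Part 2.** Let $\theta$ be any parameter vector, and let $\delta$ be its largest error on the dataset. Assume that $\delta\le\delta_0$, for a small constant $\delta_0$ independent of $k$. Apply Lemma C.1 and put $\eta=1/|\lambda|$.

Let $x\notin A$ be a base point of type $\zeta$. Let $\hat x\in\mathbb R^2$ be the same expression with bold letters replaced by plain ones. By (c), $z(x)=\hat x+O(\eta)$. By (a), $\psi(\hat x_1)$ and $\psi(\hat x_2)$ are $o(1)$. So each coordinate of $\hat x$ is near $0$ or near $-\infty$.

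Using (b), (c) and the boundedness of $\psi'$ and $\psi''$, the labels at $x$ and $x+\mathbf v_i$ give
$$|F(\hat x)|\le C_0\,\eta,\qquad\nabla F(\hat x)\cdot\lambda v_i=\partial_iF(\zeta)+O(\delta+\eta).\tag{8}$$
Since $\psi'(0)\ne\psi'(-\infty)$, the second relation and (b) show that $\hat x$ is close to $\zeta$. In particular, all depths $D_j=D(P_j)$ are large.

At the terminal point, $|N_2|\ge1-\delta$. Both preactivations there are at most $1-40D_l$, and $|\lambda\gamma|=O(\delta)$ by (c). Hence
$$\eta\le C\varphi(40D_l-1)\le\varphi(3D_l).$$

Suppose that $\eta\le\varphi(3D_j)$ for some $j\ge1$. Then (8) and Lemma B.3 give $D_j\ge e^{cD_{j-1}}\ge D_{j-1}$, and hence $\eta\le\varphi(3D_{j-1})$. By downward induction,
$$D_j\ge e^{cD_{j-1}}\quad(1\le j\le l),\qquad\eta\le\varphi(3D_0).$$

Now apply (8) to $\mathbf P_0$, whose type has gradient zero. It gives
$$c\,\varphi(D_0)\le\|\nabla F(P_0)\|\le C(\delta+\varphi(3D_0)).$$
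Thus $e^{-D_0^2}\le\varphi(D_0)\le C\delta$. In particular, $\delta>0$ and $D_0\ge\sqrt{\log(1/(C\delta))}$. Two links later we have $D_2\ge\delta^{-6}$, provided that $\delta_0$ is small. By (4),
$$\|\theta\|\ge|\lambda|\ge\frac1{\varphi(3D_l)}\ge D_l\ge\exp_k(\delta^{-3}).$$

Since $\mathcal L(\theta)\ge\delta^2/n$, we obtain for large $R$ and all $\|\theta\|\le R$ that
$$\mathcal L(\theta)\ge\frac1n\min\big(\delta_0^2,(\log_kR)^{-2/3}\big)\ge\frac1{\log_kR}.\qquad∎$$

*Proof of Corollary 3.2.* By (1), $\|\Theta(t)\|\le t$ for large $t$. This gives part 1.

Choose $\varepsilon$ such that $(0,\varepsilon]$ contains no generalized critical value. A flow starting in $\{\mathcal L<\varepsilon\}$ has $\mathcal L_\infty=0$. It tends to infinity because $\mathcal L$ has no zero. Since $d+2nH=O(k)$, Theorem 2.2 gives part 2.

For part 3, we claim that
$$\|\theta\|\,\|\nabla\mathcal L(\theta)\|\ge(\log\|\theta\|)^{-2}\qquad\text{whenever }\mathcal L(\theta)\le\varepsilon\text{ and }\|\theta\|\text{ is large}.$$
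Otherwise there is a definable curve $\theta(R)$ of counterexamples with $\|\theta(R)\|=R$. The loss along it tends to a generalized critical value in $[0,\varepsilon]$, hence to $0$. By l'Hôpital's rule, $\theta'(R)$ is bounded. Therefore
$$\mathcal L(\theta(R))\le\int_R^\infty\frac{C\,d\rho}{\rho(\log\rho)^2}=\frac C{\log R},$$
which contradicts Theorem 3.1 for $k\ge2$.

Let $B$ be the set of large times at which $\|\Theta(t)\|<\sqrt t/(\log t)^2$. On $B$, the claim gives $\|\nabla\mathcal L(\Theta(t))\|^2\ge1/t$. By (1), $\int_Bdt/t<\infty$, so $B$ has density zero. ∎

## D Proof of Theorem 3.4

### Idea of proof

An exact chain of links is a nondegenerate solution of its interpolation equations. We add one data point that this solution misses by much less than the height of the surrounding loss barrier. The network can fit all the data by sending the end of the chain to infinity, but the gradient flow cannot cross the barrier.

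*Proof of Theorem 3.4.* **The dataset.** Restricted to the frame, a network with two hidden neurons and one output has nine parameters. At the network $F$, the derivatives with respect to them are, up to nonzero factors,
$$1,\quad\psi(p),\quad\psi(q),\quad\psi'(p),\quad p\psi'(p),\quad q\psi'(p),\quad\psi'(q),\quad p\psi'(q),\quad q\psi'(q).$$
These functions are linearly independent. To see this, let $q\to-\infty$ in a linear relation. This removes the coefficient of $q\psi'(p)$ and leaves a relation excluded by Lemma B.1(5). Then do the same with $p$.

A definable analytic function that vanishes on $\mathbb Z^2$ vanishes identically, as one sees by restricting it to horizontal and then to vertical lines. So the nine functions are independent on some finite set $G\subset\mathbb Z^2$.

Fix a large integer $X_0$, and let $\mathbf P_0=-(X_0,X_0)$ lie in the frame. Add basis vectors $\mathbf Q_j,\mathbf u_j,\mathbf P_j$ for $1\le j\le k$. The dataset consists of:

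- the points $a\in G$, with label $F(a)$;
- the six points of each formal link from $\mathbf P_{j-1}$ to $\mathbf P_j$, with label $0$;
- the terminal point $40\,\mathbf P_k-(0,2)$, with label $0$.

Since $F(0,0)=0$, part 1 holds. From now on constants may depend on $X_0$, but not on $k$.

**The infimum.** Let $\theta^*$ be the network $x\mapsto F(Wx)$, where $W$ is the identity on the frame and its other columns are given by Lemma B.2. Write $P_j=-(X_j,g(X_j))$ for $j\ge1$. This network fits every point except the terminal one. Replace $P_k$ by $-(s,s)$ and let $s\to\infty$. The outputs at the three points involving $\mathbf P_k$ tend to zero, and the others do not change. This proves part 2.

**The barrier.** Put $\sigma=\varphi(3X_k)$. By (4), $\sigma\le1/X_k\le1/\exp_k(1)$. By (5) and Lemma B.1(3),
$$0<n\mathcal L(\theta^*)<\varphi(40X_k)^2\le\sigma^{24}.\tag{9}$$

Let $\mathcal S(\theta)$ be the vector of residuals at all points except the terminal one. Order the parameters as the nine frame parameters, followed by $Q_1,u_1,P_1,\dots,Q_k,u_k,P_k$. Then $D\mathcal S(\theta^*)$ is block lower triangular. Its entries are bounded, and each row has a bounded number of nonzero entries. The first diagonal block is a fixed injective matrix. Each link contributes three $2\times2$ diagonal blocks.

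- The block of $Q_j$ has rows close to $\psi'(0)(1,0)$ and $\psi'(0)(0,\kappa)$, so its inverse is bounded.
- The block of $u_j$ has rows close to $\psi'(0)(1,-\kappa)$ and $\psi'(0)(1,0)$, so its inverse is bounded.
- At a point $-(x,g(x))$ we have $\nabla F=\kappa\varphi'(g(x))\,(g'(x),-1)$. The rows of the block of $P_j$ are this vector at $x=X_j$ and twice this vector at $x=2X_j+O(1)$. By Lemma B.1(4), the two values of $g'$ differ by at least $c/X_j^2$. By Lemma B.1(3), the determinant is at least $\varphi(3X_j)^2$ in absolute value. So the inverse has norm at most $C\varphi(3X_j)^{-2}$.

Since $X_0$ is large, $\Lambda(3X_{j+1})\ge2\Lambda(3X_j)$ for all $j$. Hence $\prod_{j\le k}\varphi(3X_j)^{-2}\le\sigma^{-4}$. For large $k$, forward substitution gives
$$\|h\|\le C^k\sigma^{-4}\,\|D\mathcal S(\theta^*)h\|\le\sigma^{-5}\,\|D\mathcal S(\theta^*)h\|.$$

On the unit ball around $\theta^*$, the output weights are bounded, as are the inputs, $\psi'$ and $\psi''$. So $\|D^2\mathcal S\|\le Ck\le\sigma^{-1}$ there. Since $\mathcal S(\theta^*)=0$, Taylor's formula gives
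$$\|\mathcal S(\theta^*+h)\|\ge\tfrac12\sigma^5\|h\|\qquad\text{for }\|h\|\le\sigma^6.\tag{10}$$

Let $B$ be the closed ball of radius $\sigma^6$ around $\theta^*$. By (9) and (10), the loss is positive on $B$, and $n\mathcal L\ge\sigma^{22}/4>\sigma^{23}$ on its boundary. The open set
$$U=\{\theta\in\operatorname{int}B:\ n\mathcal L(\theta)<\sigma^{23}\}$$
contains $\theta^*$, and the loss on $U$ is below $1/\exp_k(1)$. A gradient flow starting in $U$ cannot reach the boundary of $B$. By Theorem 2.1 it converges to a critical point in $B$, where the loss is positive. This proves part 3. ∎
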